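# A Sharp Threshold for Node Selection in Multiview Graph Fusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Several graph views are usually modeled jointly in order to find the nodes related to a predictor. Existing theory for the Bayesian multiview regression of Guha, Rodriguez-Acosta and Dinov does not say when these nodes can be found, or how much an additional view helps. We answer both questions with sharp constants. Suppose that $s$ of $K$ nodes are influential, and that their latent vectors in $M$ continuous or binary views have a general cross-view covariance with no dominant direction. We derive an explicit function of this covariance, the fusion capacity. When it exceeds $\log(K/s)$, the spike-and-slab posterior finds all but a vanishing fraction of the influential nodes, with a vanishing fraction of false selections. When it is smaller, every procedure has vanishing overlap with them. For views of equal strength, the critical sample size first falls like $1/M$. It then stays constant over the whole range $\log(K/s)\ll M\ll s\log(K/s)$, and finally falls like $M^{-1/2}$. The proofs combine an information formula that remains valid with more views than influential nodes and a selection argument based on Shapley values of the log marginal likelihood.

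*Keywords:* Multiview graph response, Node selection, Spike-and-slab prior, All-or-nothing phase transition, Spiked Wigner model

## 1 Introduction

Studies that record several graphs on the same labelled nodes often aim to locate the nodes whose connections change with a predictor. Guha, Rodriguez-Acosta and Dinov [1] give each node one latent vector per view. Their prior switches the vectors of a node on or off together and correlates them across views. Their theorems concern the predictive density and the number of selected nodes. They leave open whether the selected nodes are the right ones, and the advantage over separate analyses is shown only empirically.

**Existing literature on recovery thresholds.** Hajek, Wu and Xu [2] found the sharp threshold for recovering a hidden set of nodes when the edges inside it are independent and identically distributed. In the model of [1], latent vectors make the edges dependent, and the dependence carries the information. All-or-nothing transitions for a single sparse spiked matrix or tensor are proved in [3, 4]. Lei, Zhang and Zhu [5] allow a growing number of layers, all sharing one partition of the nodes.

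For correlated view-specific latent vectors, the limiting mutual information is known when the number of views is fixed and the signal is dense [6, 7, 8]. In that setting Yang, Sen and Lu [9] recently showed that the spectral threshold is governed by the largest eigenvalue of an entrywise square of the covariance. El Alaoui, Krzakala and Jordan [10] computed the constant-order information in a single view below its recovery threshold. These are the closest earlier results. None of them treats a sparse node set shared by many views with their own latent vectors.

**Outline of the proposed approach.** We first compute the Kullback–Leibler divergence between the data on the influential nodes and pure noise. One part comes from latent directions strong enough to be estimated. A second part comes from short cycles, along directions too weak to be estimated. We then divide the log marginal likelihood among the nodes by its Shapley values. The shares are nearly equal, and their sums give valid tests against every competing node set. Selection is thereby reduced to comparing the divergence with $s\log(K/s)$.

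**Novelty of the proposed approach.** **(1) A sharp threshold.** The critical sample size is determined up to a factor $1+o(1)$, for any fixed rank, unequal and dependent views, and mixed edge types. **(2) Optimality of the posterior.** The spike-and-slab posterior attains the threshold. With moderately many views it does so under an inverse Wishart prior, without knowing the covariance or the rank. **(3) Many views.** The information formula allows $M\gg s$. The usual replica-symmetric expression alone gives the wrong threshold once $M$ is of order $s\log(K/s)$. **(4) A plateau.** Over a long range of $M$, further views do not reduce the required sample size to first order.

Section 2 describes the model and prior. Section 3 states the two theorems, Section 4 evaluates the threshold in examples, and Section 5 discusses limitations. Appendix A proves the theorems. Appendix B verifies the prior condition and the examples.

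## 2 Predictor-Dependent Joint Learning of Many Views

### 2.1 Notations

For vectors and matrices, $X\cdot X'$ is the entrywise inner product and $|X|$ is the corresponding norm. The operator norm is $\|X\|$. Views are indexed by $m\le M$, nodes by $j,k\le K$, and edges by $e=(m,jk)$ with $j<k$. Self-loops are not observed.

Each view has latent dimension $R$, and $d=RM$. A $d\times d$ matrix $A$ is divided into $R\times R$ blocks $A_{mm'}$. Let $\mathcal B$ be the space of block-diagonal matrices, not necessarily symmetric. Let $\mathcal B_+$ be its positive semidefinite cone and $\mathcal P$ the orthogonal projection onto $\mathcal B$. Define an operator on $\mathcal B$ by
$$
(A*B)X=\mathcal P(AXB^T).
$$
For $R=1$, $A*B$ is the entrywise product of $A$ and $B$.

### 2.2 Model Development

Given the coefficients, the edge responses of subjects $i=1,\dots,n$ are independent, with
$$
E[y_{i,m,jk}]=G_m^{-1}\big(o_{i,m}+x_i\,\mathcal I_m^{-1/2}\gamma_{m,jk}\big),\qquad \gamma_{m,jk}=s^{-1/2}\,\beta_{m,j}\cdot\beta_{m,k}. \tag{1}
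$$
The predictors $x_i$ are fixed and the offsets $o_{i,m}$ are known. A continuous view has the identity link, normal errors of known variance $\sigma_m^2$, and $\mathcal I_m=\sum_ix_i^2/\sigma_m^2$. A binary view has the logit link and $\mathcal I_m=\sum_ix_i^2p_{i,m}(1-p_{i,m})$, where $p_{i,m}=G_m^{-1}(o_{i,m})$.

The influential nodes form a set $S$ of size $s$. The stacked vectors $\beta_k=(\beta_{1,k},\dots,\beta_{M,k})\in\mathbb R^d$ are independent $N(0,J)$ for $k\in S$ and zero otherwise. The covariance $J$ may be singular. Write $P_S$ for the law of the data with the latent vectors integrated out.

The factors $\mathcal I_m^{-1/2}$ and $s^{-1/2}$ only fix the units of $J$. Replicating the design $u$ times, with the physical effects unchanged, replaces $J$ by $\sqrt u\,J$.

### 2.3 Joint Prior on Coefficients

Following [1], each node enters the fitted set $T$ independently with probability $\eta\sim\mathrm{Beta}(1,b_\eta)$. Nodes in $T$ receive independent $N(0,J')$ latent vectors, of fixed dimension $R'\ge R$ per view. Other nodes receive zero. The fitted coefficients are $s^{-1/2}\beta_{m,j}^T\Lambda_m\beta_{m,k}$, where $\Lambda_m$ is diagonal with entries in $\{-1,0,1\}$.

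We allow any hyperprior on $(J',\Lambda)$ that is independent of $T$. In [1], $J'$ is inverse Wishart. Independently, the $r$th entry of each $\Lambda_m$ takes each of the values $\pm1$ with probability $1/(2+r^\omega)$, for a fixed $\omega>1$. We write $\Pi$ for the prior and $P_T^\Pi$ for the fitted law of the data given $T$.

## 3 Posterior Selection Properties of the Model

### 3.1 Notations

Limits are taken as $s\to\infty$, with $K,M,n,J$ depending on $s$. Put $\ell=\log(K/s)$ and $\kappa=\max(1,\|J\|)$. Let $\alpha_1,\dots,\alpha_{MR^2}\ge0$ be the eigenvalues of $\mathcal A=J*J$. Set
$$
g(q)=\tfrac12\{\operatorname{tr}(Jq)-\log\det(I+Jq)\},\qquad \psi(a)=-\tfrac14\{\log(1-a)+a\}=\tfrac14\sum_{p\ge2}\frac{a^p}{p},
$$
$$
\Phi(u)=\max_{q\in\mathcal B_+}\Big\{g(q)-\frac{|q|^2}{4u}\Big\},\qquad \Psi(u)=\sum_j\psi\big(\min\{u\alpha_j,\,1-1/s\}\big).
$$
The *fusion capacity* at $u$ times the current sample size is the nondecreasing function
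$$
\mathcal C(u)=\Phi(u)+\Psi(u)/s. \tag{2}
$$
Let $\gamma$ be the random vector of coefficients on the edges inside $S$, and let $W$ be an independent standard normal vector. Denote by $D(u)$ the Kullback–Leibler divergence of the law of $\sqrt u\,\gamma+W$ from that of $W$.

### 3.2 Assumptions and Main Result

(A) **Sparsity:** $\ell\to\infty$ and $\ell=s^{o(1)}$.

(B) **No dominant latent direction:** $\kappa^2=o(\ell)$.

(C) **Rank and number of views:** $R$ is fixed, and $M\le s^a$ for a fixed $a<3/2$.

(D) **Binary views:** If there are binary views, then $\max_i|x_i|$ is bounded and $\mathcal I_m/(sM\kappa^2)\to\infty$ uniformly over those views.

(E) **Inclusion prior:** $b_\eta/K\to\infty$ and $\log(b_\eta/K)=o(\ell)$.

(F) **Slab prior:** $\mathrm{KL}(P_S\,\|\,P_S^\Pi)=o(s\ell)$.

**Remark:** Assumption (A) covers $s=K^c$ for every $c\in(0,1)$, and then $b_\eta=K\log K$ satisfies (E). Assumption (B) is the only condition on $J$. Assumption (F) holds for every $M$ when the slab is the true one. It also holds for the prior of [1] on $\Lambda$ together with $J'\sim IW(\nu,\varsigma I)$, provided that
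$$
R'M+1\le\nu=O(M),\qquad s^{-O(1)}\le\varsigma\le1,\qquad M^2\log s+\varsigma\operatorname{tr}J^{-1}=o(s\ell). \tag{3}
$$

The first theorem identifies the capacity as the information per influential node.

**Theorem 3.1.** *Suppose (A)–(C) hold, and fix $0<v_-<u<v_+$. Then*
$$
D(u)\ge s\min\{\mathcal C(v_-),\ell\}-o(s).
$$
*If $\mathcal C(v_+)\le\ell$, then also $D(u)\le s\,\mathcal C(v_+)+o(s)$.*

The second theorem is the main result.

**Theorem 3.2.** *Suppose (A)–(D) hold, and fix $\epsilon\in(0,1)$.*

*(i) If $\mathcal C(1-\epsilon)\ge\log(K/s)$ and the prior satisfies (E) and (F), then for every $S$ of size $s$,*
$$
E_S\sum_T|T\triangle S|\;\Pi(T\mid\mathrm{data})=o(s).
$$
*In particular, selecting the nodes with inclusion probability above $1/2$ makes $o(s)$ errors in expectation.*

*(ii) If $\mathcal C(1+\epsilon)\le\log(K/s)$ and $S$ is uniform among sets of size $s$, then every selection rule $\hat S$, even one that knows $J$ and $s$, satisfies*
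$$
E\,\frac{|\hat S\cap S|}{\sqrt{s\,|\hat S|}}\to0,
$$
*where $0/0=0$.*

Part (ii) says that precision times recall tends to zero. An arbitrarily small relative change in the sample size therefore separates complete failure from almost exact selection. Both proofs are in Appendix A.

## 4 The Value of Additional Views

For $M=1$, Assumption (B) gives $\mathcal C(2)=O(\kappa^2)=o(\ell)$. Thus, whenever part (i) applies, each view analyzed alone falls under part (ii). The success of the posterior is due entirely to fusion.

Consider independent views of equal strength, $J=\sqrt\lambda\,I$, where $\lambda$ is proportional to the sample size. Let $\phi(\lambda)=\frac14(\lambda-\lambda^{-1})-\frac12\log\lambda$ for $\lambda\ge1$, and $\phi(\lambda)=0$ otherwise. Then
$$
\mathcal C(u)=MR\,\phi(u\lambda)+\frac{MR^2}{s}\,\psi\big(\min\{u\lambda,1-1/s\}\big). \tag{4}
$$

**Corollary 4.1.** *Under (A)–(F), conclusion (i) holds if $\lambda\ge(1+\epsilon)\lambda_*$ and conclusion (ii) holds if $\lambda\le(1-\epsilon)\lambda_*$, with $\lambda_*$ as follows.*

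| Number of views | Critical value $\lambda_*$ |
|---|---|
| $1\ll M\ll\ell$ | $4\ell/(RM)$ |
| $M/\ell\to c\in(0,\infty)$ | the root $\lambda_*>1$ of $cR\,\phi(\lambda_*)=1$ |
| $\ell\ll M\ll s\ell$ | $1$ |
| $M/(s\ell)\to c\in(0,\infty)$ | the root $\lambda_*\in(0,1)$ of $cR^2\psi(\lambda_*)=1$ |
| $M\gg s\ell$ | $R^{-1}\sqrt{8s\ell/M}$ |

The plateau has a simple cause. Above $\lambda=1$, a view supplies information of order $s$. Below it, the latent vectors cannot be estimated even when $S$ is known, and a view supplies information of order one.

Dependence between views lowers the plateau.

**Corollary 4.2.** *Let $R=1$ and $J_{mm'}=\sqrt\lambda\,c_{m-m'}$, where $(c_h)_{h\in\mathbb Z}$ is a fixed, absolutely summable autocorrelation sequence. For $\ell\ll M\ll s\ell$, the conclusions of Corollary 4.1 hold with $\lambda_*=1/\sum_hc_h^2$.*

For example, $c_h=r^{|h|}$ multiplies the required sample size by $(1-r^2)/(1+r^2)$.

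## 5 Conclusion and Future Work

The capacity (2) determines how many subjects and views are needed to find the influential nodes, and a spike-and-slab posterior attains this limit.

The results concern $o(s)$ errors, and exact recovery is not addressed. The true latent vectors are Gaussian, their inner products enter with positive sign, and the nuisance parameters are known. Assumption (B) excludes the threshold for a bounded number of views or a dominant common factor. Adaptation to an unknown $J$ is proved only under (3). Finally, the theorems describe the exact posterior and make no claim about the time needed to sample it. Removing any of these restrictions would be of interest.

## Appendix A

We prove six lemmas and then the two theorems. The interpolation method is Guerra's [16], adapted to spiked matrices in [17, 18]. Cycle expansions and self-avoiding path estimators appear in [19, 20]. Lemma A.5 is a probabilistic counterpart of Shapley's theorem that the value of a convex game lies in its core [21].

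Throughout, $C$ denotes a constant, and *negligible* means smaller than every power of $s$. By (A)–(C), $\kappa=s^{o(1)}$ and $Ms^{-1/2+o(1)}=o(s)$. We use the following standard results, with $W,W'$ independent standard normal vectors.

**(R1)** [11] The divergence of $\sqrt uX+W$ from $W$ has derivative $\frac12E|E[X\mid\sqrt uX+W]|^2$ in $u$. It is convex, vanishes at $0$, and is at most $\frac u2E|X|^2$.

**(R2)** (Gaussian Poincaré and log-Sobolev inequalities.) If $X\sim N(0,\Sigma)$, then $\operatorname{Var}f(X)\le E[\nabla f^T\Sigma\nabla f]$. If $P$ has density $f$ relative to $N(0,I)$, then $E_P\log f\le\frac12E_P|\nabla\log f|^2$.

**(R3)** [12] For $f>0$ and $0<\theta<1$,
$$
\theta^{-1}\log Ef(W)^\theta\le E_W\log E_{W'}f(\sqrt{1-\theta}\,W+\sqrt\theta\,W').
$$

**(R4)** [13] A sum of $s$ independent centered symmetric $N\times N$ matrices, each of norm at most $L$, has norm above $x$ with probability at most $2Ne^{-x^2/(8sL^2)}$.

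**(R5)** [14] A sample proportion based on $N$ draws without replacement differs from its mean by more than $x$ with probability at most $2e^{-2Nx^2}$.

**(R6)** [15] A sum of independent centered variables $X_i$ with total variance one can be coupled to a standard normal variable at $L^4$ distance at most $C(\sum_iE|X_i|^6)^{1/4}$.

The operator $A*B$ has blocks $A_{mm'}\otimes B_{mm'}$, so it is a principal submatrix of $A\otimes B$. In particular, it is positive semidefinite when $A$ and $B$ are. Since $X'\cdot(A*xy^T)X=(X'x)^TA(Xy)$,
$$
\|A*xy^T\|\le\|A\|\max_m|x_m|\max_m|y_m|. \tag{A.1}
$$
For $q\in\mathcal B_+$, put $J_q=J^{1/2}(I+J^{1/2}qJ^{1/2})^{-1}J^{1/2}$. Direct calculation gives
$$
0\preceq J_qqJ_q\preceq J-J_q=JqJ_q\preceq J,\qquad \nabla g(q)=\tfrac12\mathcal P(J-J_q). \tag{A.2}
$$

**Lemma A.1.** *There is a parameter-free randomization, applied separately to each edge, that produces statistics $Y_e$ with the following properties. If $\gamma_e=0$, then $Y_e$ is exactly standard normal. Under $P_S$, the joint law of the data and $Y$ is within $o(1)$ in total variation of a law under which $Y=\gamma+W$ and $Y$ is sufficient for $S$.*

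*Proof.* For a continuous edge, take the standardized score, which is sufficient and $N(\gamma_e,1)$.

For a binary edge, let $X=\mathcal I_m^{-1/2}\sum_ix_i(y_{i,e}-p_{i,m})$. The likelihood ratio is $L_1=e^{\gamma_eX-H(\gamma_e)}$, where $H$ is the null cumulant function of $X$. Bernoulli cumulants give $|H'''|\le C\mathcal I_m^{-1/2}H''$. Hence $|H(z)-z^2/2|\le C|z|^3\mathcal I_m^{-1/2}$ for $|z|\le2$.

By (R6), there is a null coupling of $X$ with $Y_e\sim N(0,1)$ such that $\|X-Y_e\|_{L^4}\le C\mathcal I_m^{-1/2}$. Draw $Y_e$ from its conditional law given $X$ in this coupling. Relative to the joint null law, the data and $Y_e$ have density $L_1$. Under the density $L_2=e^{\gamma_eY_e-\gamma_e^2/2}$, the statistic $Y_e$ is sufficient and $N(\gamma_e,1)$. For $|\gamma_e|\le1$, Cauchy–Schwarz gives
$$
E_0(\sqrt{L_1}-\sqrt{L_2})^2\le\tfrac14E_0\big[(L_1+L_2)\log^2(L_1/L_2)\big]\le C\gamma_e^2/\mathcal I_m.
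$$
Squared Hellinger distance is subadditive over independent edges. Also $\max_e|\gamma_e|\le1$ with probability tending to one, and $E|\gamma|^2\le sMR\kappa^2$. The claim follows from (D). ∎

**Lemma A.2.** *Fix $0<w<v$. If $\Phi(v)\le\ell$, then at most $s^{o(1)}$ eigenvalues of $\mathcal A$ exceed $1/w$.*

*Proof.* Fix $v'\in(w,v)$, and let $q$ maximize $g(q)-|q|^2/(4v')+d^{-1/2}\operatorname{tr}q$ over $\mathcal B_+$. The maximum is nonnegative, so
$$
0\le\ell-\tfrac14(1/v'-1/v)|q|^2+|q|.
$$
Thus $|q|^2\le C\ell$. The gradient of the objective is $(q'-q)/(2v')$, where $q'=v'\mathcal P(J-J_q)+2v'd^{-1/2}I\succ0$. Moving toward $q'$ is feasible, so $q=q'$.

Let $\mathcal L=J_q*J_q$. By (A.2), $\mathcal Lq\preceq q/v'$. Each power of $\mathcal L$ has the form $X\mapsto\sum_iP_iXP_i^T$. It therefore preserves the semidefinite order and, by Cauchy–Schwarz, satisfies $\|\mathcal L^pX\|\le\|X\|\,\|\mathcal L^pI\|$. As $q\succ0$, we get $\|\mathcal L^pX\|=O(v'^{-p})$ as $p\to\infty$. All eigenvalues of the symmetric operator $\mathcal L$ are thus at most $1/v'$.

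Finally, $\mathcal A-\mathcal L=(J-J_q)*J+J_q*(J-J_q)$ has Frobenius norm at most $2\sqrt R\,\kappa|J-J_q|\le2\sqrt R\,\kappa^3|q|$. The Hoffman–Wielandt inequality gives $\sum_j(\alpha_j-1/v')_+^2\le C\kappa^6\ell=s^{o(1)}$. ∎

Now label $S$ as $\{1,\dots,s\}$. For $\beta=(\beta_1,\dots,\beta_s)$, write $\gamma(\beta)$ for the coefficients in (1), $B_m$ for the $s\times R$ matrix with rows $\beta_{m,k}$, and $\hat J=s^{-1}\sum_k\beta_k\beta_k^T$. Put $b=\sqrt\kappa\log s$.

**Lemma A.3.** *Let $\mathcal J\ni J$ be a set of at most $\exp(s^{o(1)})$ matrices $A$ with $0\preceq A\preceq J$. For some $\varepsilon_s=s^{-1/2+o(1)}$, the set*
$$
\mathcal G=\Big\{\beta:\ \max_{m,k}|\beta_{m,k}|\le b,\ \ \max_{A\in\mathcal J}\|A*(\hat J-J)\|\le\varepsilon_s\Big\}
$$
*has a complement of negligible probability. Let $\mu$ be the law of $\beta$ conditioned on $\mathcal G$. If $E|X(\beta)|^4\le s^C$, then replacing the Gaussian law of $\beta$ by $\mu$ changes the divergence of $X(\beta)+W$ from $W$ by $o(1)$.*

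*Proof.* The first condition fails with negligible probability. Given that it holds, the $\beta_k$ remain independent, and their second moments change negligibly. Now apply (A.1), (R4) and a union bound over $\mathcal J$.

The divergence of a two-component mixture differs from the weighted average of the component divergences by at most the entropy of the weights. By (R1), the component on $\mathcal G^c$ contributes at most $\frac12E[|X|^2;\mathcal G^c]=o(1)$. The component on $\mathcal G$ has divergence at most $s^C$, and its weight is negligibly close to one. ∎

For configurations $\beta^1,\beta^2,\dots$, put $\gamma^a=\gamma(\beta^a)$, $N^{aa'}=s^{-1}\sum_k\beta_k^a(\beta_k^{a'})^T$ and $r=\mathcal P(N^{12})$. Expanding $|r|^2$ gives
$$
\gamma^1\cdot\gamma^2=\frac s2|r|^2-h(\beta^1,\beta^2),\qquad h(\beta^1,\beta^2)=\frac1{2s}\sum_{m,k}|\beta^1_{m,k}|^2|\beta^2_{m,k}|^2. \tag{A.3}
$$
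The next lemma bounds the interpolation remainder from below. It applies to any base measure, so it serves for both halves of Theorem 3.1.

**Lemma A.4.** *Fix an integer $p_0\ge2$. Let $\nu$ be a finite nonzero measure on $\mathcal G$, and let $t\in[0,1]$. Let $\langle\cdot\rangle$ average over independent draws $\beta^1,\beta^2,\dots$ from the law proportional to $e^{\sqrt t\,W\cdot\gamma(\beta)}\nu(d\beta)$. For $q\in\mathcal B$, define*
$$
\Delta(q)=E\Big\langle\frac12\gamma^1\cdot\gamma^2-\frac s2\,q\cdot r\Big\rangle+\frac s4|q|^2.
$$
*Then, uniformly in $\nu,t,q$,*
$$
\Delta(q)\ge\frac14\sum_{p=2}^{p_0}t^{p-1}\operatorname{tr}\mathcal A^p-o(s)(1+|q|^2).
$$

*Proof.* By (A.3), $\Delta(q)=\frac s4E\langle|r-q|^2\rangle-\frac12E\langle h\rangle$. We may assume $\Delta(q)\le\sum_{p=2}^{p_0}\operatorname{tr}\mathcal A^p\le Ms^{o(1)}$, since otherwise there is nothing to prove. As $h\le Mb^4/2$,
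$$
\mathcal R:=E\langle|r|^2\rangle\le2|q|^2+Ms^{-1+o(1)}.
$$
Call an error *admissible* if it is at most $s^{o(1)}(Ms^{-1/2}+\sqrt{M\mathcal R})$. Every admissible error is $o(s)(1+|q|^2)$.

*Step 1: centering.* Let $\Sigma_m=\langle B_mB_m^T\rangle$ and $C_m=\Sigma_m-\langle B_m\rangle\langle B_m\rangle^T$. Both $C_m$ and $\Sigma_m-C_m$ are positive semidefinite, so
$$
s^2\langle|r-q|^2\rangle\ge s^2\big(\langle|r|^2\rangle-|\langle r\rangle|^2\big)=\sum_m\big(|\Sigma_m|^2-|\Sigma_m-C_m|^2\big)\ge\sum_m|C_m|^2.
$$
Also $2s\langle h\rangle=\sum_{m,k}\Sigma_{m,kk}^2$, and $\Sigma_{m,kk}^2-C_{m,kk}^2\le2b^2|\langle\beta_{m,k}\rangle|^2$. Define a vector on the edges by $c_{m,jk}=s^{-1/2}C_{m,jk}$. Then
$$
\Delta(q)\ge\tfrac12E|c|^2-\tfrac12b^2E\operatorname{tr}\langle r\rangle\ge\tfrac12E|c|^2-\tfrac12b^2\sqrt{d\mathcal R}. \tag{A.4}
$$

*Step 2: path polynomials.* For $\mathbf m=(m_0,\dots,m_{p-1})$, set $m_p=m_0$ and $w(\mathbf m)=\operatorname{tr}\prod_{l=1}^pJ_{m_{l-1}m_l}$. The block form of $\mathcal A$ gives $\sum_{\mathbf m}w(\mathbf m)^2=\operatorname{tr}\mathcal A^p$. With $W$ extended symmetrically, define
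$$
f^{(p)}_{m_0,jk}=t^{(p-1)/2}s^{-p/2}\sum_{\substack{k_1=j,\,k_2,\dots,\,k_p=k\\ \text{distinct}}}\ \sum_{m_1,\dots,m_{p-1}}w(\mathbf m)\prod_{l=1}^{p-1}W_{m_l,k_lk_{l+1}}.
$$
This is symmetric in $j,k$. For a fixed edge, the monomials are orthonormal. Hence the $f^{(p)}$ are mutually orthogonal, and $E|f^{(p)}|^2\le\frac12t^{p-1}\operatorname{tr}\mathcal A^p$.

*Step 3: correlation with $c$.* We have $c_{m,jk}=s^{-1/2}\langle\beta^1_{m,j}\cdot(\beta^1_{m,k}-\beta^2_{m,k})\rangle$. For a function $F$ of $N$ draws,
$$
\partial_{W_e}\langle F\rangle=\sqrt t\,\big\langle F\,(\gamma^1_e+\dots+\gamma_e^N-N\gamma_e^{N+1})\big\rangle.
$$
Integrate by parts in the $p-1$ distinct variables along each path, and sum over $\mathbf m$. This gives
$$
E[c\cdot f^{(p)}]=\frac{t^{p-1}}2\sum_{\mathbf a}n_{\mathbf a}\,E\Big\langle s^{-p}\sum_{k_1,\dots,k_p\text{ distinct}}\operatorname{tr}\prod_{l=1}^p\Big(J*\beta_{k_l}^{a_{l-1}}(\beta_{k_l}^{a_l})^T\Big)\Big\rangle.
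$$
Here $\mathbf a=(a_0,\dots,a_p)$ has $a_0=1$ and $a_p\in\{1,2\}$. The finitely many patterns and their coefficients $n_{\mathbf a}$ depend only on $p$. The pattern of all ones has coefficient $1$.

There are $O(s^{p-1})$ tuples with a repeated node. By (A.1), including them costs at most $Ms^{-1+o(1)}$. The inner expression then becomes $\operatorname{tr}\prod_l(J*N^{a_{l-1}a_l})$, and each factor has norm at most $\kappa b^2$.

For the pattern of all ones, the definition of $\mathcal G$ makes this $\operatorname{tr}\mathcal A^p+O(Ms^{-1/2+o(1)})$. Every other pattern has a factor with $a_{l-1}\ne a_l$. For such a factor,
$$
E\langle|J*N^{12}|^2\rangle=s^{-2}\sum_{m,m'}|J_{mm'}|^2\,E\operatorname{tr}(\Sigma_m\Sigma_{m'})\le R\kappa^2\mathcal R,
$$
because $2\operatorname{tr}(\Sigma_m\Sigma_{m'})\le|\Sigma_m|^2+|\Sigma_{m'}|^2$ and $\sum_{m'}|J_{mm'}|^2\le R\kappa^2$. By Cauchy–Schwarz, that pattern contributes at most $s^{o(1)}\sqrt{M\mathcal R}$.

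Thus $E[c\cdot f^{(p)}]=\frac12t^{p-1}\operatorname{tr}\mathcal A^p$ up to an admissible error. Put $f=\sum_{p=2}^{p_0}f^{(p)}$ and insert $|c|^2\ge2c\cdot f-|f|^2$ in (A.4). ∎

For the next two lemmas, take $u\in(0,1]$ and the model $Y=\sqrt u\,\gamma+W$ on $S$. For $V\subset S$, let $L_V$ be the marginal likelihood ratio, against pure noise, of the edges $Y_V$ inside $V$. For $k\notin V$, put
$$
Z(V,k)=\log(L_{V\cup\{k\}}/L_V).
$$
The Shapley value $\varphi_k$ is the average of $Z(V_k,k)$ over all orderings of $S$, where $V_k$ is the set of predecessors of $k$. Write $\varphi(U)=\sum_{k\in U}\varphi_k$, so that $\varphi(S)=\log L_S$.

**Lemma A.5.** *Let $U\subset S$.*

*(a) Under any law for which the edges meeting $U$ are independent standard normal variables, independent of the other edges, $Ee^{\varphi(U)}\le1$.*

*(b) Under the model, $E[L_Ue^{-\varphi(U)}]\le1$.*

*Proof.* Fix an ordering, and reveal each node's edges to its predecessors in turn. The function $e^{Z(V_k,k)}$ is the model's conditional density of the new edges, relative to standard normal noise.

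In (a), this function has conditional mean one whenever $k\in U$. Hence $\prod_{k\in U}e^{Z(V_k,k)}$ has mean one.

In (b), $e^{Z(V_k\cap U,k)}$ is another conditional density for the new edges. Hence $e^{Z(V_k\cap U,k)-Z(V_k,k)}$ has conditional mean one under the model. The product over $k\in U$ equals $L_U\exp\{-\sum_{k\in U}Z(V_k,k)\}$.

In both cases, average over orderings and apply Jensen's inequality. ∎

**Lemma A.6.** *Under the model,*
$$
E\max_{U\subset S}\Big|\varphi(U)-\frac{|U|}sD(u)\Big|\le C\Big(\kappa\sqrt{sD'(u)}+\frac{\log s}{\sqrt s}D'(u)+s\Big).
$$

*Proof.* Let $\hat\gamma=E[\sqrt u\,\gamma\mid Y]$. By (R1), $F:=E|\hat\gamma|^2\le2D'(u)$. Chi-square tails give $\max_m|B_m|^2\le2R\kappa s$ outside an event of negligible probability. All variables below have polynomially bounded moments. For the likelihoods, this follows from $-\frac12E|\gamma|^2\le\log L_V\le\frac12|Y|^2$. The exceptional event therefore contributes negligibly.

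The gradient of $Z(V,k)$ in the edges from $k$ to $V$ is the conditional mean of their signal given $Y_{V\cup\{k\}}$. By Jensen's inequality and exchangeability, its expected squared norm is at most $2F/s$.

The log-Sobolev inequality, applied given $Y_V$, yields $EZ(V,k)\le F/s$. Since $Ee^{-Z(V,k)}=1$, it follows that $E|Z(V,k)|\le F/s+2$.

Let $\zeta(V)$ be the conditional mean of $Z(V,k)$ given $Y_V$ and $(\beta_j)_{j\in V}$. It does not depend on $k\notin V$. Under this conditioning, the new edges are Gaussian. Outside the exceptional event their covariance has norm at most $1+2R\kappa^2$. The Poincaré inequality gives
$$
E|Z(V,k)-\zeta(V)|\le C\kappa\sqrt{F/s}+o(1). \tag{A.5}
$$

Write $\operatorname{av}_t$ for the average over sets $V$ of size $t$. Then
$$
\varphi(U)=\sum_{t=0}^{s-1}\operatorname{av}_t\Big[\frac1{s-t}\sum_{k\in U\setminus V}Z(V,k)\Big].
$$
By (A.5), replacing $Z(V,k)$ by $\zeta(V)$ causes an error whose maximum over $U$ has mean at most $C\kappa\sqrt{sF}+o(s)$. What remains is $\sum_t\operatorname{av}_t[\zeta(V)|U\setminus V|/(s-t)]$. By (R5), for every $U$,
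$$
\operatorname{av}_t\Big[|\zeta(V)|\,\Big|\frac{|U\setminus V|}{s-t}-\frac{|U|}s\Big|\Big]\le\frac{\log s}{\sqrt{s-t}}\operatorname{av}_t|\zeta|+\sqrt2\,e^{-\log^2s}(\operatorname{av}_t\zeta^2)^{1/2}.
$$
The right side is free of $U$, and its sum over $t$ has mean at most $2\sqrt s\log s\,(F/s+2)+o(1)$. So, within the claimed error, $\varphi(U)$ equals $|U|/s$ times a quantity independent of $U$. Taking $U=S$ identifies that quantity with $\log L_S$, within the same error.

It remains to compare $\log L_S$ with its mean $D(u)$. As a function of $(W,\beta)$, its gradient in $W$ is $\hat\gamma$. Its gradient in $\beta$ has squared norm at most $2|\hat\gamma|^2\max_m|B_m|^2/s$. By (R2), $\operatorname{Var}(\log L_S)\le C\kappa^2F+o(1)$. ∎

### Proof of Theorem 3.1

Replacing $J$ by $\sqrt u\,J$ multiplies the arguments of $D$ and $\mathcal C$ by $u$, so we take $u=1$. Let $D_\mu$ be the divergence under the conditioned law $\mu$. Lemma A.3 gives $D_\mu=D(1)+o(1)$. Write $\Psi_{p_0}=\frac14\sum_{p=2}^{p_0}\operatorname{tr}\mathcal A^p/p$.

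*Proof of the lower bound.* Take $\mathcal J=\{J\}$. Fix $v_-<w<v<1$, and let $q$ attain $\Phi(v)$. Its norm is polynomially bounded, since $g(q)\le\kappa\sqrt d\,|q|/2$.

Draw $\beta^0\sim\mu$ and independent standard normal vectors $z_k$. Let $\Xi(t)$ be the divergence from pure noise of the observations
$$
\sqrt t\,\gamma(\beta^0)+W,\qquad \sqrt{1-t}\,q^{1/2}\beta^0_k+z_k\quad(k\le s).
$$
Given $(\beta^0,z)$, the posterior has the form required in Lemma A.4. By (R1), $\Xi'(t)=E\Delta(q)-s|q|^2/4$. Moreover $\Xi(1)=D_\mu$, and $\Xi(0)=sg(q)+o(1)$ by Lemma A.3. Therefore
$$
D(1)\ge s\{g(q)-|q|^2/4\}+\Psi_{p_0}-o(s)(1+|q|^2)\ge s\Phi(v)+\Psi_{p_0}-o(s).
$$
In the last step, the term $s(1/v-1)|q|^2/4$ absorbs $o(s)|q|^2$.

If $\Phi(v)\ge\ell$, we are done. Otherwise, by Lemma A.2, the eigenvalues above $1/w$ contribute at most $s^{o(1)}$ to $\Psi(v_-)$. For the others, $v_-\alpha_j\le v_-/w<1$. A large fixed $p_0$ then gives
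$$
\psi(v_-\alpha_j)\le\frac1{4v_-^2}\sum_{p=2}^{p_0}\frac{(v_-\alpha_j)^p}p\le\frac14\sum_{p=2}^{p_0}\frac{\alpha_j^p}p.
$$
Thus $\Psi(v_-)\le\Psi_{p_0}+o(s)$, which proves the lower bound.

*Proof of the upper bound.* Write $v=v_+$, and fix $\delta>0$ with $1-2\delta>1/v$. Let $\mathcal V\subset\mathcal B$ be spanned by the eigenvectors of $\mathcal A$ with eigenvalue above $1-2\delta$. By Lemma A.2, $\dim\mathcal V\le s^{o(1)}$. Write $X_\perp$ for the component of $X$ orthogonal to $\mathcal V$.

Set $\Psi^\circ=\sum_{\alpha_j\le1-2\delta}\psi(\alpha_j)$, and fix $p_0$ so large that $\Psi_{p_0}\ge(1-\delta)\Psi^\circ$. Since $1+\delta<v$,
$$
2\Psi^\circ-\Psi_{p_0}\le(1+\delta)\Psi^\circ\le\Psi(v). \tag{A.6}
$$
As in [18], we localize the overlap with the true configuration. Here this is done only along $\mathcal V$, and the other directions are integrated exactly.

*Step 1: choice of centers.* Let $\mathcal X$ be a $1/s$-net of the ball of radius $s$ in $\mathcal V$, with $\log|\mathcal X|\le s^{o(1)}$. For each $x\in\mathcal X$ there is $\rho\in x+\mathcal V^\perp$ such that, with $q=(\rho\rho^T)^{1/2}$,
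$$
\rho_\perp=\big((J_q*J)\rho\big)_\perp. \tag{A.7}
$$
Indeed, (A.2) gives $\|J_q\rho\|^2=\|J_qq^2J_q\|\le\kappa|\rho|$. The right side of (A.7) is thus a continuous function of $\rho_\perp$ with sublinear growth, and Brouwer's theorem applies on a large ball. Choose one solution $(\rho_x,q_x)$ for each $x$. These are deterministic. Apply Lemma A.3 with $\mathcal J=\{J\}\cup\{J_{q_x}:x\in\mathcal X\}$.

*Step 2: the missing diagonal.* Let $\beta^0\sim\mu$ be the true configuration, and put $r^0=\mathcal P(s^{-1}\sum_k\beta_k(\beta_k^0)^T)$. Define
$$
\tilde L=\int\exp\Big\{W\cdot\gamma(\beta)-\tfrac12|\gamma(\beta)|^2+\tfrac s2|r^0|^2\Big\}\,\mu(d\beta).
$$
By (A.3), $\tilde L$ is the likelihood ratio multiplied by the posterior average $\langle e^{h(\beta,\beta^0)}\rangle$. Given the data, $\beta^0$ is itself a posterior draw, so
$$
E\langle h\rangle=\frac1{2s}\sum_{m,k}E\langle|\beta_{m,k}|^2\rangle^2\ge\frac12\sum_m(\operatorname{tr}J_{mm})^2-o(1)=\frac12\operatorname{tr}\mathcal A-o(1).
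$$
Jensen's inequality now gives
$$
D_\mu\le E\log\tilde L-\tfrac12\operatorname{tr}\mathcal A+o(1). \tag{A.8}
$$

*Step 3: reduction to one center.* Fix $\beta^0\in\mathcal G$. All later bounds are uniform in $\beta^0$ and $x$. Define
$$
\nu_x(d\beta)=\exp\Big\{s\rho_x\cdot r^0-\tfrac s2|\rho_x|^2+\tfrac s2|(r^0-\rho_x)_\perp|^2\Big\}\mu(d\beta),\qquad L_x^{t}=\int e^{\sqrt t\,W\cdot\gamma-t|\gamma|^2/2}\,d\nu_x.
$$
On $\mathcal G$ we have $|r^0|\le\sqrt M\,b^2\le s$. Expanding $|r^0|^2$ around the center whose $\mathcal V$-component is nearest gives $\tilde L\le e\sum_xL_x^1$.

Put $\theta=s^{-1/2}$ and $\tau=1-\theta$. The smoothing in (R3) turns $L_x^1$ into $L_x^\tau$. Using Jensen's inequality and $(\sum_xL^1_x)^\theta\le\sum_x(L^1_x)^\theta$,
$$
E_W\log\tilde L\le1+\frac1\theta\log\sum_xE_W(L_x^1)^\theta\le\max_xE_W\log L_x^\tau+s^{1/2+o(1)}. \tag{A.9}
$$

*Step 4: interpolation.* Drop the subscript $x$, and note that $|q|=|\rho|$. For $0\le t\le\tau$, let $q_t=(1-t/\tau)q$ and
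$$
\Upsilon(t)=E_{W,z}\log\int\exp\Big\{\sqrt t\,W\cdot\gamma-\frac t2|\gamma|^2+\sum_k\Big(z_k^Tq_t^{1/2}\beta_k-\frac12\beta_k^Tq_t\beta_k\Big)\Big\}\,d\nu.
$$
Gaussian integration by parts gives $\Upsilon'(t)=-E_z\Delta(q/\tau)+s|q|^2/(4\tau^2)$. Lemma A.4, applied given $z$, yields
$$
E_W\log L^\tau=\Upsilon(\tau)\le\Upsilon(0)+\frac s4|\rho|^2-\Psi_{p_0}+o(s)(1+|\rho|^2). \tag{A.10}
$$

*Step 5: the Gaussian endpoint.* In $\Upsilon(0)$, bound $\mu$ by twice the Gaussian law. Let $\hat J$ now refer to $\beta^0$. Completing the square gives
$$
\Upsilon(0)\le\log2+\frac s2\Big\{\operatorname{tr}(J_qq)-\log\det(I+Jq)+\rho\cdot(J_q*\hat J)\rho-|\rho|^2\Big\}+E_z\log E'e^{|\xi|^2/2}. \tag{A.11}
$$
Here $\xi=\sqrt s\,(r^0-\rho)_\perp$. Under $E'$, the $\beta_k$ are independent normal vectors with means $J_q(q^{1/2}z_k+\rho\beta_k^0)$ and covariance $J_q$.

Thus $\xi$ is normal under $E'$. Its covariance $\Sigma$ is the compression to $\mathcal V^\perp$ of $J_q*\hat J\preceq\mathcal A+\varepsilon_sI$. By (A.7), its mean $\bar\xi$ satisfies
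$$
E_z|\bar\xi|^2\le s\varepsilon_s^2|\rho|^2+\operatorname{tr}\big((J_qqJ_q)*\hat J\big)\le s^{o(1)}\big(|\rho|^2+\sqrt M\,|\rho|\big).
$$
Since $\|\Sigma\|\le1-\delta$ for large $s$, and $M\varepsilon_s=o(s)$,
$$
\begin{aligned}
E_z\log E'e^{|\xi|^2/2}&=-\tfrac12\log\det(I-\Sigma)+\tfrac12E_z\,\bar\xi\cdot(I-\Sigma)^{-1}\bar\xi\\
&\le\tfrac12\operatorname{tr}\mathcal A+2\Psi^\circ+o(s)(1+|\rho|^2).
\end{aligned} \tag{A.12}
$$

In the braces of (A.11), replacing $\hat J$ by $J$ costs at most $\varepsilon_s|\rho|^2$. Write $\rho=qO$, with $O$ block-diagonal and orthogonal. Let
$$
P_1=N(0,I+q^{1/2}Jq^{1/2}),\qquad P_2=N(0,I+q^{1/2}OJO^Tq^{1/2}),\qquad Q=N(0,I).
$$
Nonnegativity of $\mathrm{KL}(P_2\|P_1)$ gives
$$
\begin{aligned}
\tfrac12\big\{\operatorname{tr}(J_qq)-\log\det(I+Jq)+\rho\cdot(J_q*J)\rho\big\}&=E_{P_2}\log\frac{dP_1}{dQ}\\
&\le\mathrm{KL}(P_2\|Q)=g(O^TqO)\le\Phi(v)+\frac{|\rho|^2}{4v}.
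\end{aligned}
$$
Together with (A.10)–(A.12), this shows that
$$
E_W\log L^\tau\le s\Phi(v)+\tfrac12\operatorname{tr}\mathcal A+2\Psi^\circ-\Psi_{p_0}-\frac s4\Big(1-\frac1v\Big)|\rho|^2+o(s)(1+|\rho|^2).
$$
The negative quadratic term absorbs $o(s)|\rho|^2$. Now (A.6), (A.8) and (A.9) give $D(1)\le s\Phi(v)+\Psi(v)+o(s)$. ∎

### Proof of Theorem 3.2

Fix $\delta\in(0,1)$. Below, $c>0$ depends only on $\epsilon$.

*Proof of (i). Step 1: a test.* Theorem 3.1 gives $D(1-\epsilon/2)\ge(1-o(1))s\ell$. By convexity, $D(u)\ge(1+2c)s\ell$ on $[1-\epsilon/4,1]$. Since $D(1)\le s^C$,
$$
\int_{1-\epsilon/4}^1\Big(\frac{s\ell\,D'}{D^2}+\frac{D'}{D\log s}\Big)du\le C.
$$
Choose a point $u$ of this interval at which the integrand is at most $4C/\epsilon$. By (B), the bound in Lemma A.6 is then $o(D(u))$.

Take the statistics $Y$ of Lemma A.1, and compute the Shapley values on $S$ from $\sqrt u\,Y+\sqrt{1-u}\,W'$, with fresh noise $W'$. By Lemmas A.1 and A.6, the event
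$$
\mathcal E=\big\{\varphi(U)\ge(1+c)|U|\ell\ \text{ for all }U\subset S\text{ with }|U|\ge\delta s\big\}
$$
has $P_S$-probability tending to one. Under $P_T^\Pi$, the edges meeting $S\setminus T$ are pure noise. Lemma A.5(a) therefore gives
$$
P_T^\Pi(\mathcal E)\le e^{-(1+c)|S\setminus T|\ell}\qquad\text{whenever }|S\setminus T|\ge\delta s. \tag{A.13}
$$

*Step 2: missed nodes.* Let $\pi$ be the prior law of $T$. Beta integrals and (E) give, for $U\subset S$,
$$
\pi(S)\ge\frac{s!}{2(2b_\eta)^s}=e^{-(1+o(1))s\ell},\qquad \pi(T\supset U)\le\frac{|U|!}{b_\eta^{|U|}}\le e^{-|U|\ell}.
$$
The positive part of a log-likelihood ratio has mean at most the divergence plus one. By (F), the event $\mathcal E'=\{dP_S^\Pi/dP_S\ge e^{-c\delta s\ell/2}\}$ has probability tending to one. Bound the posterior denominator below by its term at $S$, and group the sets $T$ by $T\cap S$. By (A.13),
$$
\begin{aligned}
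E_S\big[\Pi(|S\setminus T|\ge\delta s\mid\mathrm{data});\,\mathcal E\cap\mathcal E'\big]&\le\frac{e^{c\delta s\ell/2}}{\pi(S)}\sum_{|S\setminus T|\ge\delta s}\pi(T)P_T^\Pi(\mathcal E)\\
&\le2^se^{-c\delta s\ell/2+o(s\ell)}\to0.
\end{aligned}
$$

*Step 3: false selections.* Let $L_T^\Pi$ be the fitted marginal likelihood ratio against zero coefficients. For $U\subset S$, set
$$
w_U=\frac{\pi(U)L_U^\Pi}{\sum_{U'\subset S}\pi(U')L_{U'}^\Pi}.
$$
For $A\subset S^c$,
$$
\Pi(T=U\cup A\mid\mathrm{data})\le w_U\,\frac{\pi(U\cup A)L^\Pi_{U\cup A}}{\pi(U)L^\Pi_U}.
$$
Condition on the edges inside $S$. Then $w_U$ is fixed, and $L_{U\cup A}^\Pi/L_U^\Pi$ has mean one, because every edge meeting $A$ is null.

Adding a node to a set of size $t$ multiplies its prior mass by at most $(t+1)/b_\eta$. Summing over $A$ and $U$ gives
$$
E_S\,\Pi(|T\setminus S|=j\mid\mathrm{data})\le\binom{s+j}j\Big(\frac K{b_\eta}\Big)^j\le2^s\Big(\frac{2K}{b_\eta}\Big)^j.
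$$
By (E), this bound, multiplied by $j$ and summed over $j\ge\delta s$, tends to zero. The expected posterior mean of $|T\triangle S|$ is thus at most $2\delta s+o(s)$, and $\delta$ is arbitrary. The rule with threshold $1/2$ makes at most twice that many errors.

*Proof of (ii).* By Lemma A.1, it suffices to treat randomized rules in the model $Y=\gamma+W$. Theorem 3.1 gives $D(1+\epsilon/2)\le(1+o(1))s\ell$. By convexity, $D(1)\le(1-2c)s\ell$ and $D'(1)\le Cs\ell$. By Lemma A.6 at $u=1$, the event
$$
\mathcal F=\big\{\varphi(U)\le(1-c)|U|\ell\ \text{ for all }U\subset S\text{ with }|U|\ge\delta s\big\}
$$
has probability tending to one.

Let $T$ be a posterior draw under the true slab and the uniform prior on sets of size $s$. Let $\bar L$ be the average of the likelihood ratios $L_T$ over those sets. Since $\bar L$ is the marginal density of $Y$ relative to noise, $P(\bar L<e^{-s})\le e^{-s}$.

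For a fixed set $T$, the conditional mean of $L_T$ given $S$ and $Y_S$ is $L_{T\cap S}$. At most a fraction $e^{-|U|\ell}$ of the sets contain a given $U$. Lemma A.5(b) therefore yields
$$
P\big(|T\cap S|\ge\delta s,\ \mathcal F,\ \bar L\ge e^{-s}\big)\le e^s\sum_{U\subset S,\ |U|\ge\delta s}e^{-|U|\ell}E_S[L_U;\mathcal F]\le(2e)^se^{-c\delta s\ell}\to0.
$$
With $p_k=P(k\in S\mid Y)$, it follows that $E\sum_kp_k^2=E|T\cap S|=o(s)$. By Cauchy–Schwarz, every rule satisfies
$$
E\frac{|\hat S\cap S|}{\sqrt{s|\hat S|}}=E\frac{\sum_{k\in\hat S}p_k}{\sqrt{s|\hat S|}}\le\Big(\frac1sE\sum_kp_k^2\Big)^{1/2}\to0.\qquad∎
$$

## Appendix B

**Condition (3) implies (F).** For a set $\Omega$ of hyperparameters, Jensen's inequality bounds the divergence in (F) by $-\log\Pi(\Omega)$ plus the largest divergence to a model in $\Omega$.

Require each $\Lambda_m$ to have $R$ ones followed by zeros. This has prior probability $e^{-O(M)}$. Extend $J$ to a matrix $\bar J$ by the identity on the unused coordinates. The matrix $\varsigma J'^{-1}$ is standard Wishart. Require its entries to lie within $\varsigma s^{-3}$ of those of $\varsigma\bar J^{-1}$.

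Under (3), $R'M\le s$ for large $s$, so $|J'^{-1}-\bar J^{-1}|\le s^{-2}$ on this set. The Wishart density formula shows that the set has probability at least
$$
\exp\{-\tfrac12\varsigma\operatorname{tr}J^{-1}-O(M^2\log s)\}.
$$
On it, the divergence between the laws of the $s$ latent vectors is $O(\kappa^2s^{-3})$. By data processing, the same bound holds for the observations. This proves (F).

**Proof of Corollary 4.1.** For $J=\sqrt\lambda\,I$, all $MR^2$ eigenvalues of $\mathcal A$ equal $\lambda$. The objective defining $\Phi(u)$ separates over the $MR$ eigenvalues $z$ of $\sqrt\lambda\,q$, each contributing
$$
\tfrac12\{z-\log(1+z)\}-\frac{z^2}{4u\lambda}.
$$
The maximum is $\phi(u\lambda)$, attained at $z=(u\lambda-1)_+$. This proves (4).

In the first two rows of the table, the second term of (4) is $o(1)$. In the third row, a fixed value $u\lambda>1$ gives $\mathcal C(u)\gg\ell$, and a fixed value $u\lambda<1$ gives $\mathcal C(u)=O(M/s)=o(\ell)$. In the last two rows, the first term vanishes near the threshold. The table follows from monotonicity, $\phi(\lambda)\sim\lambda/4$ at infinity, and $\psi(\lambda)\sim\lambda^2/8$ at zero. ∎

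**Proof of Corollary 4.2.** Put $\chi=\sum_hc_h^2$. The capacity is a nondecreasing function of $u\lambda$, so it suffices to consider fixed $u$ and $\lambda$. Row sums give $\|\mathcal A\|\le\lambda\chi$, and $g(q)\le\frac14q\cdot\mathcal Aq$. If $u\lambda\chi<1$, then $\Phi(u)=0$ and $\Psi(u)=O(M)$, so $\mathcal C(u)=o(\ell)$.

If $u\lambda\chi>1$, take $q=tI$ with $t$ small and fixed. Since $\operatorname{tr}J^2\sim M\lambda\chi$ and $\|J\|=O(1)$,
$$
\Phi(u)\ge\frac{Mt^2}4\big(\lambda\chi-1/u-O(t)-o(1)\big)\gg\ell.
$$
Theorem 3.2 applies in both cases. ∎
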